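# Exact data values for nearest-neighbor classifiers with many classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nearest-neighbor classifiers are the standard model for computing Shapley and Banzhaf values of training points exactly. When the utility is the accuracy of the predicted label, the known exact Shapley algorithms take time exponential in either the number $K$ of neighbors or the number $C$ of classes. We remove both exponentials. For $N$ training points with integer weights at most $W$, we compute all Shapley and Banzhaf values exactly in $\tilde O(NK^2W)$ operations, *independently of $C$*. Up to logarithms, this equals the best published Shapley bound for two classes. For real weights we give two further algorithms. The first deterministically approximates all values in $O(N\log N)+\mathrm{poly}(K/\varepsilon)$ operations, with error at most $\varepsilon/i$ in the Shapley value of the $i$-th nearest point. The second is exact and, for fixed $K$, lowers the cost from $N^K$ to $N^{\lceil K/2\rceil}$ up to logarithms. The product $NW$ is optimal under the Strong Exponential Time Hypothesis, and the exponent $\lceil K/2\rceil$ is optimal under the $K$-SUM conjecture.

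## 1 Introduction

*Data valuation* asks how much each training point contributes to the performance of a model. A common approach treats the points as players of a cooperative game and reports their *Shapley* or *Banzhaf* values [1–4]. These values average over exponentially many training sets, so they can be computed exactly only for special models. The best-known such model is the $K$-nearest-neighbor (KNN) classifier [5].

The $O(N\log N)$ algorithm of Jia et al. [5] scores a training set by the *fraction* of unweighted neighbors that have the correct label. A KNN classifier, however, outputs the class with the largest total weight, and is judged by whether that class is correct. For this *hard-label* utility, two exact approaches are known. One enumerates the possible neighborhoods, at cost $O(N^K)$ [5]. The other runs a dynamic program over the vector of class totals [6, 7]. It needs $O(NK^2W)$ operations for two classes, but with $C$ classes there are up to $(KW+1)^C$ such vectors. Neither is usable with, say, twenty neighbors and a thousand classes. This leaves open whether hard-label KNN values can be computed in time polynomial in both $K$ and $C$.

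We show that they can, and that the number of classes does not enter the running time. We also treat real weights, which earlier hard-label algorithms round. Rounding has no error guarantee, since an arbitrarily small change in the weights can change the winner. The bounds below hold for any number of classes.

| Setting | Previous | This paper | Conditional lower bound |
|---|---|---|---|
| Integer weights, exact | exponential in $K$ or $C$ | $\tilde O(NK^2W)$ | $(NW)^{1-o(1)}$ |
| Real weights, approximate | Monte Carlo | $O(N\log N)+\mathrm{poly}(K/\varepsilon)$, deterministic | |
| Real weights, exact, $K$ fixed | $O(N^K)$ | $N^{\lceil K/2\rceil}\log^{O(1)}N$ | $N^{\lceil K/2\rceil-o(1)}$ |

Our main algorithm has three ingredients. Once the total weight of the correct class is fixed, the constraints on the other classes separate, and winning neighborhoods are counted by a product with one factor per class. Scanning the points by distance changes one factor at a time. Finally, all $N$ values can be read from one gradient of this computation.

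## 2 Related work

Jia et al. [5] left the efficient valuation of weighted KNN open. Wang, Mittal and Jia [6] gave an $O(N^2K^2W)$ algorithm for two classes, hard labels and discrete weights. Its direct multiclass extension is exponential in $C$, so they propose a different utility that averages two-class games. Lyu and Peng [7] improved the two-class bound to $O(NK^2W)$, and their multiclass extension again keeps one total per class. Zhang et al. [8] study Banzhaf values of KNN classifiers. To our knowledge, no earlier algorithm for either value is polynomial in $N$, $K$, $W$ and $C$.

Fixing the winner's count in order to separate the other classes is a known device. Karlaš et al. [9] use it to count the completions of an incomplete dataset on which unweighted KNN predicts a given label. Sarpe, Georgakopoulos and Gionis [10] combine it with a variable that marks ties, and compute power indices for an unweighted plurality vote. Their game is the case of ours with $K=N$ and unit weights, and Lemma 4.4 is a weighted form of their generating function. Their algorithms rely on voters of the same class being interchangeable, which fails when points have different weights or displace one another.

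We also use reverse-mode differentiation [11], compression of distribution functions as in approximate knapsack counting [12], and range searching for sums under additive inequalities [13]. Our first lower bound is a reduction from the direct-OR theorem of Abboud et al. [14].

## 3 Preliminaries

Fix a test point and call its label $1$. The other classes are *rivals*. The training points $[N]=\{1,\dots,N\}$ are sorted by distance from the test point. Point $i$ has label $y_i\in[C]$ and weight $w_i\ge0$. We discard rivals with no points, so $C\le N+1$. Let $1\le K\le N$, and let $\mathrm{nn}(S)$ consist of the $\min\{K,|S|\}$ smallest elements of $S$. We write $S+i$ and $S-i$ for adding and removing a point, and $\binom Xa$ for the family of $a$-subsets of $X$.

The *tally* of a set $T$ is the vector $\mathbf s(T)$ with entries $s_c(T)=\sum_{i\in T:\,y_i=c}w_i$. Fix $f_0\in[0,1]$ and $1=\tau_0\ge\tau_1\ge\dots\ge0$. The score of a tally is

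$$
f(\mathbf s)=\begin{cases}
f_0,&\text{if }\mathbf s=\mathbf 0,\\
\tau_j,&\text{if }s_1=\max_c s_c>0\text{ and exactly }j\text{ rivals attain this maximum},\\
0,&\text{otherwise.}
\end{cases}
$$

Taking $f_0=1$ and all $\tau_j=1$ gives the utility of [6]. Taking $\tau_j=1/(j+1)$ gives random tie-breaking. The score is non-decreasing in $s_1$ and non-increasing in each rival's total. It is unchanged by renaming rivals or adding rivals of total zero.

**Definition 3.1.** Let $g(T)=f(\mathbf s(T))$. The *hard-label KNN game* is $v(S)=g(\mathrm{nn}(S))$. The value of point $i$ is

$$\psi_i=\mathbb E\,[v(S+i)-v(S)],$$

where, given $p$, the set $S$ contains each point other than $i$ independently with probability $p$. For $p=1/2$ this is the *Banzhaf value*. For $p$ uniform on $[0,1]$ it is the *Shapley value* [15].

Values for a test set are obtained by averaging over its points. As in [5–7], we count arithmetic operations and comparisons for one test point, after sorting. Corollary 4.3 addresses bit lengths. The notation $\tilde O$ hides factors polylogarithmic in $K$. All proofs are in App. B.

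**Discrete weights.** Our main result is the following.

**Theorem 3.2.** *Let $W\ge1$ and $w_i\in\{0,\dots,W\}$. For any number of classes, the Shapley and Banzhaf values of all $N$ points can be computed exactly in $\tilde O(NK^2W)$ operations.*

In particular, the ordinary unweighted classifier needs $\tilde O(NK^2)$ operations.

**Real weights.** Let $\rho_i=\Pr[i\in\mathrm{nn}(S+i)]$, with $S$ as in Definition 3.1. Since $|\psi_i|\le\rho_i$, this is the natural scale for the error at point $i$. For the Shapley value, $\rho_i=\min\{1,K/i\}$.

**Theorem 3.3.** *For real weights, any number of classes and $\varepsilon\in(0,1)$, a deterministic algorithm computes numbers $\hat\psi_i$ with $|\hat\psi_i-\psi_i|\le\varepsilon\rho_i$ for all $i$, in $O(N\log N)+\mathrm{poly}(K/\varepsilon)$ operations.*

Replacing $\varepsilon$ by $\varepsilon/K$ gives error $\varepsilon/i$ for the Shapley value.

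**Theorem 3.4.** *Fix $K$. For real weights and any number of classes, all Shapley and Banzhaf values can be computed exactly in $N^{\lceil K/2\rceil}\log^{O(1)}N$ operations. The implicit constants depend only on $K$.*

**Optimality.** The next bounds hold on the word RAM, for every choice of $f_0$ and $(\tau_j)$, and for weights that are non-increasing in the distance. The hypotheses are recalled in App. A.

**Theorem 3.5.** *Consider computing Shapley values to additive error $N^{-K-1}$, and fix $\varepsilon,\gamma>0$.*

*(i) Under the Strong Exponential Time Hypothesis (SETH), the value of the nearest point cannot be computed in time $(NW)^{1-\varepsilon}\mathrm{poly}(K)$, even when $W=N^{\gamma+o(1)}$ and $K=O(\log N)$.*

*(ii) Fix $K\ge3$. Under the $K$-SUM conjecture, the values of all points cannot be computed in time $O(N^{\lceil K/2\rceil-\varepsilon})$, even for two classes and $O(\log N)$-bit weights.*

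For example, part (i) rules out a running time of $(N+W)\,\mathrm{poly}(K)$ when the number of classes is unrestricted.

## 4 Methods

### 4.1 All values from one gradient

**Intuition.** A point affects the prediction either by joining a neighborhood that is not full, or by displacing its farthest member $m$. In both cases we need sums of scores over the sets that contain the point. If each point is given its own variable, these sums are partial derivatives of polynomials that are common to all points.

For $0\le a<K<m\le N$, let

$$\omega_a=\mathbb E[p^a(1-p)^{N-1-a}],\qquad \lambda_m=\mathbb E[p^K(1-p)^{m-1-K}].$$

For the Shapley value, $1/\omega_a=N\binom{N-1}{a}$ and $1/\lambda_m=m\binom{m-1}{K}$. For the Banzhaf value, $\omega_a=2^{1-N}$ and $\lambda_m=2^{1-m}$. The following decomposition is standard; compare [6, Theorem 8].

**Lemma 4.1.** *For every $i$,*

$$
\psi_i=\sum_{a<K}\omega_a\sum_{T\in\binom{[N]-i}{a}}\big(g(T+i)-g(T)\big)
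+\sum_{m>\max\{i,K\}}\lambda_m\sum_{T\in\binom{[m-1]-i}{K-1}}\big(g(T+i)-g(T+m)\big).\tag{1}
$$

*The coefficients, counted once for each set $T$, sum to $\rho_i$.*

Let $z_1,\dots,z_N$ be indeterminates and $z^T=\prod_{i\in T}z_i$. Define

$$
H_{m,b}=\sum_{T\in\binom{[m]}{b}}g(T)\,z^T,\qquad
\Phi=\sum_{a<K}\omega_a(H_{N,a}+H_{N,a+1})+\sum_{m>K}\lambda_mH_{m,K}.
$$

**Lemma 4.2.** *With all polynomials evaluated at $z=(1,\dots,1)$,*

$$
\psi_i=\frac{\partial\Phi}{\partial z_i}-\sum_{a<K}\omega_aH_{N,a}-\sum_{m\ge\max\{i,K+1\}}\lambda_m\,(H_{m,K}-H_{m-1,K}).\tag{2}
$$

A *counting program* is a straight-line program in $z$, with operations $+,-,\times$, that computes $H_{m,K}$ for all $m\le N$ and $H_{N,b}$ for all $b\le K$. Its constants are integers and the scores $f_0,\tau_j$, and it must be correct for all values of these scores.

**Corollary 4.3.** *A counting program of length $\Lambda$ yields all values in $O(\Lambda+N)$ operations. If additive error $2^{-\ell}$ is allowed, all operations can be performed on integers of $O(\ell+K\log N)$ bits.*

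### 4.2 Discrete weights

**Intuition.** Suppose the correct class has total $h>0$. Each rival must then stay below $h$ or tie at $h$, whatever the other rivals do. The classes interact only through the number of points they use and the number of ties, which we record in variables $u$ and $t$.

For each class $c$, let $A_c[a,s]$ be a finitely supported array over a commutative $\mathbb R$-algebra, indexed by a count $a\ge0$ and a real total $s\ge0$. For $h>0$ define

$$
F_{c,h}=\sum_a u^a\Big(\sum_{s<h}A_c[a,s]+t\,A_c[a,h]\Big),\qquad
P_h=\prod_{c\ne1}F_{c,h},\qquad
Z=\prod_c\sum_aA_c[a,0]\,u^a.
$$

We write $[u^at^j]$ for coefficient extraction.

**Lemma 4.4.** *For every $b\ge0$,*

$$
\sum_{a_1+\dots+a_C=b}\ \sum_{\mathbf s}f(\mathbf s)\prod_cA_c[a_c,s_c]
=f_0\,[u^b]Z+\sum_{h>0}\sum_{a\le b}\sum_{j\ge0}\tau_j\,A_1[a,h]\,[u^{b-a}t^j]P_h.\tag{3}
$$

Take $A_c[a,s]$ to be the sum of $z^T$ over the $a$-subsets $T$ of class $c$ in $[m]$ that have total weight $s$. The left side of (3) is then $H_{m,b}$.

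Two observations make it cheap to evaluate (3) for every $m$. First, moving from $m-1$ to $m$ changes at most one factor of $P_h$. That factor is invertible as a power series, so it can be replaced without visiting the other classes. Second, a rival needs at least $\lceil h/W\rceil$ points to tie at $h$. The degree in $t$ that we must keep is therefore only $O(\log K)$ on average over the $KW$ levels.

**Lemma 4.5.** *For weights in $\{0,\dots,W\}$, Algorithm 1 in App. B.2 is a counting program of length $\tilde O(NK^2W)$.*

Theorem 3.2 follows from Lemma 4.5 and Corollary 4.3. The method also covers top-$r$ accuracy and reciprocal rank, which are common when there are many classes.

**Corollary 4.6.** *Theorem 3.2 also holds when $g(T)$ is any given function of the number of rivals $c$ with $s_c(T)>s_1(T)$.*

### 4.3 Real weights

**Intuition.** With real weights there may be exponentially many levels $h$. But the score is monotone in each class total, so the distribution of that total can be replaced by a few of its quantiles. This keeps the error small even when many tallies are nearly tied. To reach $O(N\log N)$, we use the fact that a random subset of $[m]$ changes little when $m$ grows by a small factor. Only logarithmically many prefixes need to be examined, and each has a small summary.

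#### 4.3.1 Deterministic approximation

Let $X$ be a list of labeled, weighted points, and let $x$ be one more point. Define $G(X,a,x)=\mathbb E\,g(T+x)$, where $T$ is a uniformly random $a$-subset of $X$. Define $G^*(X,a,x)$ in the same way for $a$ draws with replacement. In both cases $x$ is added as an extra vote, and repeated points count with multiplicity. Let $x_0$ be a dummy point of label $1$ and weight $0$, so that $g(T+x_0)=g(T)$.

**Lemma 4.7.** *$G(X,a,x)$ can be computed deterministically to additive error $\delta$ in $\mathrm{poly}(|X|,1/\delta)$ operations.*

**Lemma 4.8.** *Let $\delta\in(0,\tfrac12)$, $q=\lceil K^2/\delta\rceil$ and $\mathcal R\subseteq[N]$. In $O(N\log N)+|\mathcal R|\,\mathrm{poly}(q,\log N)$ operations, one can build tables satisfying*

$$|\hat G_r(a,x)-G^*([r],a,x)|\le8\delta\qquad(r\in\mathcal R,\ a<K,\ x\in[N]\cup\{x_0\}).$$

*Each table $\hat G_r(a,\cdot)$ singles out at most $q$ labels and treats all others alike. For each label it is a step function of the weight, with $O(\delta^{-1}\log N)$ steps.*

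Theorem 3.3 is obtained by substituting these tables into (1).

#### 4.3.2 Exact computation for fixed K

Split a neighborhood into its nearer and farther halves. Once the farther half is fixed, the score depends on boundedly many comparisons involving the nearer half. These can be handled by orthogonal range queries.

**Lemma 4.9.** *For fixed $K$ and real weights, a counting program can be constructed in $N^{\lceil K/2\rceil}\log^{O(1)}N$ operations.*

With Corollary 4.3, this gives Theorem 3.4.

### 4.4 Lower bounds

**Intuition.** Perturbing the weights of the correct class up or down changes the game only on tied neighborhoods. Two valuations therefore reveal whether a tie exists. With many classes, each rival can encode its own Subset Sum instance, and a tie exists exactly when one of the instances is solvable. This is the source of the product $NW$ in Theorem 3.5(i).

## 5 Conclusions

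Exact hard-label KNN valuation does not require exponential dependence on the number of classes or the number of neighbors. Discrete weights admit an algorithm linear in $NW$. Real weights admit a deterministic approximation whose dependence on $N$ is that of sorting. Two questions remain: (i) whether the factor $K^2$ can be reduced for unrestricted $C$; and (ii) how small the polynomial in Theorem 3.3 can be made.

## Limitations

- The results are theoretical, and we report no implementation. The polynomial in Theorem 3.3 has high degree.
- Reverse-mode differentiation, as used here, needs memory proportional to the running time.
- The lower bounds are conditional and do not show that the factor $K^2$ is necessary.

## A Background

We use the following published results.

**Fact A.1** [11]. A division-free straight-line program of length $\Lambda$ for a polynomial can be converted, in linear time, into one of length $O(\Lambda)$ for all its first partial derivatives.

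**Fact A.2** [16]. Over any commutative ring, two polynomials of degree less than $n$ can be multiplied by a division-free program of length $O(n\log n\log\log n)$.

**Fact A.3** (range trees [17]). Fix $d$. Given $n$ points in $\mathbb R^d$, each with an attached value, $n\log^{O(1)}n$ comparisons and additions suffice to build a structure that sums the values in any axis-parallel box in $\log^{O(1)}n$ operations. Only coordinates are compared.

SETH states that for each $\varepsilon>0$ there is a $k$ such that $k$-SAT on $n$ variables cannot be solved in time $O(2^{(1-\varepsilon)n})$.

**Fact A.4** (direct-OR theorem [14]). Assume SETH. For all $\varepsilon,\gamma>0$ there is a $\kappa>0$ such that the following problem has no $O(n^{1+\gamma-\varepsilon})$-time algorithm. Given $n$ Subset Sum instances, each with at most $\kappa\log n$ positive integers and a positive target of size $O(n^\gamma)$, decide whether at least one is solvable.

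In $K$-SUM, we are given $K$ lists of $n$ integers of magnitude $n^{O(1)}$ and must decide whether some choice of one integer per list sums to zero. The *$K$-SUM conjecture* states that this cannot be done in time $O(n^{\lceil K/2\rceil-\varepsilon})$ for any $\varepsilon>0$; see [18].

## B Proofs of main results

### B.1 Proofs of Sec. 4.1

*Proof of Lemma 4.1.* If $|S|=a<K$, the marginal contribution is $g(S+i)-g(S)$, and this particular $S$ has probability $\omega_a$.

Otherwise let $m=\max\mathrm{nn}(S)$. If $m<i$, adding $i$ changes nothing. If $m>i$, then $S\cap[m]=T+m$ for some $T\in\binom{[m-1]-i}{K-1}$, which forces $m>K$. In this case $\mathrm{nn}(S+i)=T+i$. The event $S\cap[m]=T+m$ specifies $K$ points as present and $m-1-K$ as absent, so it has probability $\lambda_m$.

The events appearing in (1) partition the event $i\in\mathrm{nn}(S+i)$, which gives the last claim. ∎

*Proof of Lemma 4.2.* Write $\partial_i$ for $\partial/\partial z_i$. At $z=\mathbf 1$, the derivative $\partial_iH_{m,b}$ sums $g$ over the $b$-subsets of $[m]$ that contain $i$. Hence the first inner sum in (1) equals

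$$\partial_iH_{N,a+1}-(H_{N,a}-\partial_iH_{N,a}).$$

Let $D_m=H_{m,K}-H_{m-1,K}$, which sums over the $K$-sets with maximum $m$. For $m>i$, the second inner sum equals

$$\partial_iH_{m-1,K}-(D_m-\partial_iD_m)=\partial_iH_{m,K}-D_m.$$

The right side vanishes for $m=i$, so the sum over $m$ may start at $\max\{i,K+1\}$. Also $\partial_iH_{m,K}=0$ for $m<i$. Collecting the derivatives gives (2). ∎

*Proof of Corollary 4.3.* The coefficients $\omega_a,\lambda_m$ take $O(N)$ operations, using ratios of consecutive terms. Extend the program to compute $\Phi$, apply Fact A.1, and evaluate at $z=\mathbf 1$. The remaining terms of (2) are one common sum and a family of suffix sums.

The right sides of (1) and (2) agree for arbitrary values of $\omega_a,\lambda_m,f_0,\tau_j$. Round these numbers down to multiples of $2^{-\ell'}$. Formula (1) has at most $(K+1)N^K$ terms, and each changes by at most $3\cdot2^{-\ell'}$. Thus $\ell'=\ell+O(K\log N)$ gives error at most $2^{-\ell}$. After the rounded constants are multiplied by $2^{\ell'}$, the outputs are integers of magnitude at most $2^{2\ell'}(K+1)N^K$. The program is division-free, so it can be run modulo a power of two that exceeds twice this bound. ∎

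### B.2 Proofs of Sec. 4.2

*Proof of Lemma 4.4.* Group the left side by $h=s_1$. For $h=0$ only $\mathbf s=\mathbf 0$ contributes, giving $f_0[u^b]Z$.

For $h>0$, expanding $P_h$ selects for each rival a pair $(a_c,s_c)$ with $s_c\le h$. The resulting term is $\prod_{c\ne1}A_c[a_c,s_c]$ times $u^{\sum_{c\ne1}a_c}t^j$, where $j$ is the number of rivals with $s_c=h$. These tallies have score $\tau_j$, and all other tallies with $s_1=h$ have score zero. Multiply by $A_1[a,h]$ and require the total count to be $b$. ∎

For $1\le h\le KW$, let $d_h=\lfloor K/\lceil h/W\rceil\rfloor\ge1$. Let $R_h$ be the ring of polynomials in $u,t$ over $\mathbb Z[z]$, taken modulo $u^{K+1}$ and $t^{d_h+1}$.

**Algorithm 1** (counting program for discrete weights). Arrays are indexed by $0\le a\le K$ and $0\le s\le KW$. Entries with a negative index are zero.

1. Set $A_c[0,0]=1$ for every class and all other entries to zero. Set $Z=1$, and $P_h=1$ for $1\le h\le KW$.
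2. For $m=1,\dots,N$, with $c=y_m$:
   - (a) Set $A_c^{\rm new}[a,s]=A_c^{\rm old}[a,s]+z_m\,A_c^{\rm old}[a-1,s-w_m]$ for all $a,s$.
   - (b) If $w_m=0$, multiply $Z$ by $1+z_mu$, modulo $u^{K+1}$.
   - (c) If $c\ne1$, set $P_h\leftarrow P_h\,F_{c,h}^{\rm new}\,(F_{c,h}^{\rm old})^{-1}$ in $R_h$, for every $h$.
   - (d) Compute $H_{m,K}$ by the right side of (3).
3. Compute $H_{N,b}$ for $0\le b<K$ by the right side of (3).

*Proof of Lemma 4.5.* **Correctness.** By induction, after step $m$ the entry $A_c[a,s]$ is the sum of $z^T$ over the $a$-subsets of class $c$ in $[m]$ with weight $s$. Similarly, $Z$ has the value defined in Sec. 4.2, modulo $u^{K+1}$.

Since $A_c[0,s]=\mathbb 1[s=0]$ and $h\ge1$, we have $F_{c,h}\equiv1\pmod u$. So $F_{c,h}$ is invertible in $R_h$, and step (c) maintains $P_h=\prod_{c\ne1}F_{c,h}$ in that ring.

The truncations lose no term of (3) for $b\le K$. Indeed, $A_1[a,h]=0$ when $a\le K$ and $h>KW$. Moreover, each tied rival uses at least $\lceil h/W\rceil$ points, so a nonzero monomial $u^at^j$ of $P_h$ with $a\le K$ has $j\le d_h$.

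The control flow depends only on labels and weights. The algorithm is therefore a straight-line program in $z$.

**Length.** Initialization costs $O(CK^2W)=O(NK^2W)$. For each $m$, steps (a) and (b) cost $O(K^2W)$. So does forming the old and new factors $F_{c,h}$ for all $h$, by prefix sums over $s$.

A product in $R_h$ costs $\tilde O(Kd_h)$, by the substitution $t=u^{2K+1}$ and Fact A.2. To invert $F\equiv1\pmod u$, start from $Q=1$ and repeat $Q\leftarrow Q(2-FQ)$. Each repetition squares $1-FQ$, so $\lceil\log_2(K+1)\rceil$ repetitions suffice, and no division is needed. Hence steps (c) and (d) cost $\tilde O(K\sum_hd_h)$, where

$$\sum_{h=1}^{KW}d_h=W\sum_{r=1}^K\lfloor K/r\rfloor\le KW(1+\ln K).$$

Each of the $N$ iterations thus costs $\tilde O(K^2W)$. Step 3 consists of $K\le N$ further evaluations of (3). ∎

*Proof of Corollary 4.6.* Lemmas 4.1 and 4.2 hold for any $g$. Let $\sigma_j$ be the score when exactly $j$ rivals are strictly ahead. For $0\le h\le KW$, use the factors

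$$F_{c,h}=\sum_au^a\Big(\sum_{s\le h}A_c[a,s]+t\sum_{s>h}A_c[a,s]\Big).$$

The same expansion gives $H_{m,b}=\sum_{h\ge0}\sum_{a,j}\sigma_jA_1[a,h]\,[u^{b-a}t^j]P_h$. These factors are again $1$ modulo $u$, and the required degree in $t$ is at most $K/\lceil(h+1)/W\rceil$. The preceding count therefore applies. ∎

### B.3 Proofs of Sec. 4.3

The *Kolmogorov distance* between two laws on $\mathbb R$ is the supremum of the differences between their probabilities on half-lines. It does not increase under common shifts or mixtures. If it is at most $\eta$, the expectations of a monotone function with values in $[0,1]$ differ by at most $\eta$, because the superlevel sets of that function are half-lines.

*Proof of Lemma 4.7.* The case of empty $X$ is trivial. Let $n=|X|$ and $L=\lceil n/\delta\rceil$, and let class $c$ have $n_c$ points in $X$. For a fixed class, let $\mu_{j,b}$ be the law of the total weight of a uniform $b$-subset of its first $j$ points. This law is a mixture:

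- with probability $1-b/j$, it is $\mu_{j-1,b}$;
- with probability $b/j$, it is $\mu_{j-1,b-1}$ shifted by the weight of point $j$.

Run this recursion, replacing each result by the uniform law on its quantiles of orders $1/L,2/L,\dots,1$. This turns a distribution function $F$ into $\lfloor LF\rfloor/L$. We obtain laws $\tilde\mu_{c,b}$ with at most $L$ atoms, each within Kolmogorov distance $n_c/L$ of the true law for class $c$ and count $b$. Finally, shift the laws of the class of $x$ by the weight of $x$.

Conditional on the number of points of $T$ in each class, the class totals are independent. Replace their laws by the approximations one at a time. Since $f$ is monotone in each coordinate, the expectation changes by at most $\sum_cn_c/L\le\delta$.

The approximate expectation equals $\binom na^{-1}$ times the left side of (3) for total count $a$, with $A_c[b,s]=\binom{n_c}{b}\tilde\mu_{c,b}(\{s\})$. There are at most $n+2$ relevant classes and $(n+1)L$ relevant levels. So the right side of (3) can be evaluated in polynomially many operations. ∎

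*Proof of Lemma 4.8.* **A summary of the prefix.** Fix $r\in\mathcal R$. Call a class *heavy* if it is class $1$ or has more than $r/q$ points in $[r]$, and *light* otherwise. There are at most $q$ heavy classes. Form one group for each heavy class and one group for all light classes together.

Sort $[r]$ by group, and within each group by weight, breaking ties by index. Put $n=q(q+1)$, and let $X_r$ list the points of ranks $\lceil jr/n\rceil$ for $j=1,\dots,n$. Give each light entry of $X_r$ a new rival label of its own. Let $x'$ be $x$ if its class is heavy, and $x$ with another new rival label otherwise. We claim that

$$|G^*([r],a,x)-G(X_r,a,x')|\le4\delta.\tag{4}$$

We pass from the first expectation to the second in three steps.

1. Give every light draw, and $x$ if it is light, a new label. The score can change only if two of these at most $K$ points were in the same light class. Each pair has probability at most $1/q$ of this, so the error is at most $K^2/q\le\delta$.
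2. Keeping this convention, replace the draws from $[r]$ by draws from the selected ranks, one at a time. The two laws on ranks have Kolmogorov distance at most $1/n$. With the other draws fixed, the score is monotone in the rank within each group, so its total variation over all ranks is at most $2(q+1)$. By summation by parts, each replacement costs at most $2(q+1)/n=2/q$. The total is at most $2K/q\le2\delta$.
3. Draw from $X_r$ without replacement. This costs at most the probability of drawing an entry twice, which is at most $K^2/n\le\delta$.

**Building the summaries.** Insert the points in order of index into balanced search trees keyed by weight and index, with subtree sizes. Keep one tree for all points and one for each class, and keep the classes in a further tree ordered by size. This costs $O(N\log N)$ in total.

On reaching $r\in\mathcal R$, read off the heavy classes. A point of given rank in a heavy class is found in $O(\log N)$ operations. A light point of given rank is found by binary search in the tree of all points, subtracting the ranks in the heavy trees, in $O(q\log^2N)$ operations. Thus $X_r$ costs $\mathrm{poly}(q,\log N)$.

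**The tables.** For fixed $r$, $a$ and group, $G(X_r,a,x')$ is monotone in the weight of $x$. Consider the sorted list of all training weights together with $0$. Estimate $G$ to error $\delta$ at both ends, using Lemma 4.7. Recursively bisect any interval of the list that has interior points and whose endpoint estimates differ by more than $3\delta$, estimating $G$ at its midpoint.

The true function changes by more than $\delta$ on every bisected interval. Hence fewer than $1/\delta$ intervals are bisected at each depth, and there are $O(\delta^{-1}\log N)$ evaluations. Assign to each unevaluated weight the estimate at the left end of its interval. By monotonicity the error is at most $4\delta$. Adding (4) proves the lemma. ∎

*Proof of Theorem 3.3.* Let $\delta=\varepsilon/22$ and $q=\lceil K^2/\delta\rceil$. Put $\alpha_a=\omega_a\binom{N-1}{a}$ and $\pi_m=\lambda_m\binom{m-2}{K-1}$. Then (1) reads

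$$
\begin{aligned}
\psi_i={}&\sum_{a<K}\alpha_a\big[G([N]-i,a,i)-G([N]-i,a,x_0)\big]\\
&+\sum_{m>\max\{i,K\}}\pi_m\big[G([m-1]-i,K-1,i)-G([m-1]-i,K-1,m)\big].
\end{aligned}\tag{5}
$$

The coefficients sum to $\rho_i$, so it suffices to estimate every $G$ in (5) to error $11\delta$.

If $N\le q$, apply Lemma 4.7 to every term. Otherwise apply it to the terms with $m\le q$. Over all $i$ there are $O(q^2)$ such terms, each involving at most $q$ points.

**The remaining terms.** Define $r_0=q$ and $r_{j+1}=\lceil(1+1/q)r_j\rceil$. Let $\mathcal R$ contain the $O(q\log N)$ terms of this sequence that are at most $N$, and apply Lemma 4.8. For $q<m\le N+1$, let $r(m)$ be the largest element of $\mathcal R$ that is at most $m-1$. The case $m=N+1$ covers the first line of (5).

We have $r(m)\le m-1<(1+1/q)\,r(m)$. So the uniform laws on $[m-1]-i$ and $[r(m)]$ are within total variation distance $2/q$. Passing to draws with replacement from $[m-1]-i$ costs at most $\binom K2/(q-1)\le\delta$. Changing the law of the draws costs at most $2K/q\le2\delta$. Therefore

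$$|G([m-1]-i,a,x)-\hat G_{r(m)}(a,x)|\le11\delta.$$

**Summation.** The terms $\pi_m\hat G_{r(m)}(K-1,m)$ do not depend on $i$. They need one lookup per $m$, followed by suffix sums.

For the other terms, classify the points using the breakpoints of all tables and all labels that some table singles out. This gives $\mathrm{poly}(q,\log N)$ types, and every table is constant on each type. Divide the indices $m$ into blocks on which $r(m)$ is constant. For each type, precompute the estimate of the first line of (5), and the sum of $\pi_m\hat G_{r(m)}(K-1,\cdot)$ over each suffix of whole blocks.

For point $i$, find its type by binary search. Its sum consists of precomputed terms and at most one partial block, which is evaluated from prefix sums of $\pi_m$.

The total cost is $O(N\log N)+\mathrm{poly}(q)\log^{O(1)}N$. By $xy\le x^2+y^2$, this is $O(N\log N)+\mathrm{poly}(K/\varepsilon)$. ∎

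*Proof of Lemma 4.9.* By prefix sums, it suffices to compute, for each $1\le b\le K$ and each $m$, the sum of $g(T)z^T$ over the $b$-sets with maximum $m$. The case $b=1$ is immediate.

For $b\ge2$, write $T=X\cup Y$, where $X=\{x_1<\dots<x_r\}$ consists of the $r=\lfloor b/2\rfloor$ smallest elements. Represent each $r$-set $X$ by the coordinates

$$x_r,\qquad y_{x_1},\dots,y_{x_r},\qquad s_1(X),\qquad s_1(X)-s_{y_{x_j}}(X)\quad(1\le j\le r),$$

and attach the value $z^X$. Classify these sets by which of their labels are equal to one another and to $1$. There are boundedly many such patterns. Build a range tree for each.

Now fix $Y$ and a pattern. The quantity $\mathbb 1[x_r<\min Y]\,g(X\cup Y)$ is determined by:

1. the comparison of $x_r$ with $\min Y$;
2. the comparisons of the labels of $X$ with those of $Y$;
3. the comparison of $s_1(X)$ with $0$;
4. for each rival $c$ occurring in $X\cup Y$, the comparison of $s_1(X)-s_c(X)$ with $s_c(Y)-s_1(Y)$.

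In item 4, the first quantity is a coordinate of $X$; it is $s_1(X)$ if $c$ does not occur in $X$. The second takes at most $|Y|+1$ values over all $c$. Cut each axis into points and open intervals at these $O(K)$ thresholds. This gives boundedly many boxes, on each of which the quantity is a constant determined by the comparisons above.

By Fact A.3, the sum of $g(X\cup Y)z^X$ over all $X$ with $\max X<\min Y$ costs $\log^{O(1)}N$ operations. Multiply it by $z^Y$ and add it to the total for $m=\max Y$. There are $O(N^{\lceil b/2\rceil})$ sets $X$ and $Y$. No comparison involves $z$, so the result is a counting program. ∎

### B.4 Proofs of Sec. 4.4

Both reductions construct two games $v^+$ and $v^-$. They coincide on negative instances, while on positive instances some Shapley value differs by at least $N^{-K}$. For $N\ge5$, estimates with error $N^{-K-1}$ distinguish these cases. We use that $\omega_a\ge N^{-K}$ for $a<K$.

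*Proof of Theorem 3.5(i).* We may assume $\varepsilon<\min\{1,\gamma\}$. Take $n$ instances as in Fact A.4, each with at most $r=\lceil\kappa\log n\rceil$ numbers, and with targets $t_j\le B=\Theta(n^\gamma)$. Discard numbers larger than $B$.

Put $L=(r+1)B+1$, and add the number $L-t_j$ to instance $j$. The original numbers of an instance sum to less than $L$. Hence the enlarged instance has a subset of sum $L$ exactly when the original instance is solvable.

Create one rival class for each instance, with a point of weight $2x$ for each of its numbers $x$. Create one point of class $1$, with weight $2L+1$ in $v^+$ and $2L-1$ in $v^-$. Order the points by non-increasing weight, so this is point $1$ in both games. Set $K=r+2$.

A coalition without point $1$ has the same value in both games. For a coalition containing it, all rival totals are even. So $v^+-v^-$ equals $1$ if the largest rival total in the neighborhood is $2L$, and equals $0$ otherwise.

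If no instance is solvable, the games coincide. Otherwise some rival has a subset $S$ of weight $2L$ with $|S|\le K-1$. Every marginal contribution of point $1$ to $v^+-v^-$ is non-negative, and its contribution at $S$ is $1$. Its two Shapley values thus differ by at least $\omega_{|S|}\ge N^{-K}$.

Here $n\le N=O(n\log n)$, $W=\Theta(n^\gamma\log n)$ and $K=O(\log n)$. The assumed algorithm would decide the original problem in time

$$\big(n+n^{(1+\gamma)(1-\varepsilon)}\big)\log^{O(1)}n=O(n^{1+\gamma-\varepsilon}),$$

contradicting Fact A.4. ∎

*Proof of Theorem 3.5(ii).* Let $L_1,\dots,L_K$ be a $K$-SUM instance with entries of magnitude at most $B$. Put $D=K+1$ and $M=2KB+1$. Create the following $N=Kn$ points:

- for $j<K$ and $x\in L_j$, a point of class $2$ with base weight $MD^j+x$;
- for $x\in L_K$, a point of class $1$ with base weight $M\sum_{j=1}^{K-1}D^j-x$.

Consider a nonempty set of at most $K$ points, with $a$ points of class $1$ and $b_j$ points from $L_j$ for $j<K$. Suppose its two base totals are equal. Since $M>KB$, we have $\sum_j(a-b_j)D^j=0$. Since $|a-b_j|<D$, this forces $b_j=a$ for all $j$, and the size bound then gives $a=1$. So the nonempty sets of size at most $K$ with equal totals are exactly the solutions of the $K$-SUM instance.

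Multiply all base weights by $D$. Obtain $v^\pm$ by adding $\pm1$ to each weight of class $1$. As $K\ge3$, points of class $1$ are heavier than those of class $2$, so one order by non-increasing weight serves both games. The perturbation changes a total by at most $K<D$, so it affects only ties. Hence

$$v^+(S)-v^-(S)=\mathbb 1[\mathrm{nn}(S)\text{ is a solution}].$$

If there is no solution, the games coincide. Otherwise let $m$ be the largest index in any solution. If $m\notin S$ and $\mathrm{nn}(S)$ is a solution, then its $K$ points all precede $m$, and adding $m$ changes nothing. Thus every marginal contribution of $m$ to $v^+-v^-$ is non-negative. For a solution $T$ containing $m$, the contribution at $T-m$ is $1$. The two Shapley values of $m$ therefore differ by at least $\omega_{K-1}\ge N^{-K}$.

Two runs of the assumed algorithm would then solve $K$-SUM in time $O(n^{\lceil K/2\rceil-\varepsilon}+n\log n)$, contradicting the conjecture. ∎
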